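# Secure Integrated Sensing and Communication over Degraded Channels with Finitely Many Feedback Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure integrated sensing and communication, the echo that serves sensing can also supply a secret key. Existing models let the encoder use the echo either never or without restriction. We let it use a noiseless echo at $k-1$ predetermined times, and find the exact secrecy-distortion region for every $k$ when the channel is physically or reversely physically degraded. We then study how the rate under full secrecy approaches its unrestricted value, assuming that feedback helps, the distortion targets are strictly feasible, and a Lagrangian has a unique maximizer. No finite $k$ suffices, and a single integral gives the required number of stages asymptotically. Under a further support condition, the gap decays exponentially, as $1/k$, or as $1/k^2$. We give the exponent of the first law, the constant of the second, and, at nondegenerate optima, the constant of the third.

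**Index Terms:** integrated sensing and communication, wiretap channel, limited feedback, secret key generation

## I. Introduction

A transmitter that performs integrated sensing and communication (ISAC) sends one waveform to carry a message and to probe its surroundings [1]. The probed target can overhear the message. The transmitter, however, also receives an echo, from which it can extract randomness shared with the intended receiver and hidden from the target.

This use of the echo was analyzed in [2], and in [3] for a transmitter whose actions affect the channel states. Following Ahlswede and Cai [4], both papers chain an unbounded number of equal blocks, each encrypted with a key drawn from the echo of the previous one. Each link in the chain requires the transmitter to process an echo before it continues. The low-latency models of [5] and of Welling, Günlü, and Yener [6] therefore keep the echo away from the encoder. As [6] observes, the key term then disappears, leaving the wiretap coding rate [7]. A recent survey of these models is [8].

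We ask how much of the lost rate returns when the encoder may use the echo a given number of times. Wiretap channels have been studied with feedback that is limited in rate [9] or in quality [10]. Limits on the number of rounds have been studied for variable-length coding without secrecy [11] and for key generation from sources [12]. A $1/r^2$ law is known for the $r$-round information complexity of the AND function [13]. To our knowledge, the secrecy-distortion region was known only at the two extremes treated in [6] and [3].

Our first contribution is the exact region for every number $k$ of stages, for both classes of degraded channels. Our second is the rate of convergence in $k$ under full secrecy and the regularity conditions of Section IV. Under those conditions, equal blocks always lose order $1/k$, whereas the optimal loss can be exponentially small or of order $1/k^2$. The blocklength tends to infinity for each fixed $k$ throughout.

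Section II gives the model and Section III the region. Section IV treats convergence, and Section V shows that all three laws occur.

## II. Problem Definition

We use the channel of [6]. All alphabets are finite and logarithms are natural. At each channel use the transmitter chooses an action $A$ and an input $X$. The states are drawn from $P_{S_1S_2|A}$ and the outputs from $P_{Y_1Y_2|S_1S_2X}$, without memory. Write
$$U=(A,X),\quad B=(Y_1,S_1),\quad E=(Y_2,S_2),\quad Z=(Y_1,Y_2).$$
The legitimate receiver observes $B$, the eavesdropper observes $E$, and the transmitter observes the echo $Z$. The message $M=(M_1,M_2)$ is uniform on $\mathcal M_1\times\mathcal M_2$, and only $M_2$ is confidential.

**Definition 1.** A *$k$-stage code* of length $n$ has deterministic boundaries $0=N_0\le N_1\le\dots\le N_k=n$. For $N_{j-1}<i\le N_j$, the pair $U_i$ is a function of $M$, private randomness, and $Z^{N_{j-1}}$. The decoder forms $\widehat M$ from $B^n$. The estimators form $\widehat S_1^n$ and $\widehat S_2^n$ from $(U^n,Z^n)$. ◊

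Thus $k=1$ is the model of [6], and unrestricted $k$ is the model of [3].

**Definition 2.** The channel is *physically degraded* if $U-B-E$ is a Markov chain for every input distribution, and *reversely physically degraded* if $U-E-B$ is. In either case we call it *degraded*. ◊

For a distribution $P$ of $U$, define
$$c(P)=I(U;B),\qquad w(P)=I(U;B|E),\qquad \kappa(P)=H(Y_1|U,E),$$
$$h(P)=w(P)+\kappa(P)=I(U,Z;B|E),\qquad \ell(P)=c(P)-w(P).$$
Here $w$ is the wiretap coding rate, $\kappa$ is the key rate, and $\ell$ is the part of the reliable rate $c$ that needs a key to be secret. A physically degraded channel has $\ell=I(U;E)$, and a reversely physically degraded channel has $w=0$. In both cases $\ell\ge0$. Since $H(B)$ and $H(B|E)$ are concave in $P$ and $\kappa$ is linear, the functions $c,w,h$ are concave.

For $r=1,2$, let $d_r$ be a bounded nonnegative per-letter distortion. Let $\Delta_r(P)$ be the least value of $\mathbb E[d_r(S_r,\widehat S_r)]$ over estimates $\widehat S_r$ that are functions of $(U,Z)$. The best estimator does not depend on $P$, so $\Delta=(\Delta_1,\Delta_2)$ is linear.

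## III. Performance Limits with $k$ Stages under Partial Secrecy

**Definition 3.** A nonnegative tuple $(R_1,R_2,D_1,D_2)$ is *achievable in $k$ stages* if, for every $\delta>0$, some $k$-stage code satisfies, for $r=1,2$,
$$\begin{aligned}
\tfrac1n\ln|\mathcal M_r|&\ge R_r-\delta &&\text{(rate)}\\
\Pr[\widehat M\ne M]&\le\delta &&\text{(reliability)}\\
I(M_2;E^n)&\le\delta &&\text{(strong secrecy)}\\
\tfrac1n\textstyle\sum_i\mathbb E[d_r(S_{r,i},\widehat S_{r,i})]&\le D_r+\delta &&\text{(distortion).}
\end{aligned}$$
The closure of the set of these tuples is $\mathcal R_k$. ◊

**Theorem 1.** *For a degraded channel, $\mathcal R_k$ is the union, over probability vectors $(t_1,\dots,t_k)$ and input distributions $P_1,\dots,P_k$, of the nonnegative tuples satisfying*
$$R_1+R_2\le\sum_{j}t_jc(P_j),\tag{1}$$
$$R_2\le\Gamma_j:=\sum_{j'<j}t_{j'}h(P_{j'})+t_jw(P_j)+\sum_{j'>j}t_{j'}c(P_{j'}),\qquad 1\le j\le k,\tag{2}$$
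$$D_r\ge\sum_jt_j\Delta_r(P_j),\qquad r=1,2.\tag{3}$$

The number $t_j$ is the relative length of stage $j$. The bound $\Gamma_j$ adds the secret information that can be delivered by the end of stage $j$ to all the information that can be delivered afterwards. It contains no key from stage $j$, since that echo has not yet been used. For $k=1$ we recover [6, Theorem 1], whose auxiliary variable can be taken to be $U$.

*Proof.*

**Achievability Proof.** We use the wiretap coding and one-time padding of [2], [4], with a separate code for each nonempty stage.

*Code for one stage:* Consider a stage of length $m=nt_j+O(1)$ with $P=P_j$, and fix a small $\eta>0$. Draw codewords i.i.d. from $P$, indexed by a pair of bit strings $(W,Q)$.

- If $w>0$, the channel is physically degraded. Give $W$ rate $w-2\eta$ and $Q$ rate $\ell+\eta$.
- If $w=0$, let $W$ be empty and give $Q$ rate $[\ell-\eta]^+$, where $[a]^+=\max\{a,0\}$.

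Let the key $K$ be a random bin index of $Y_1^m$ of rate $[\kappa-\eta]^+$. For uniform $(W,Q)$, the following quantities have exponentially small means over the codebook and the binning.

1. The probability of decoding $(W,Q)$ wrongly from $B^m$, because its rate is zero or below $I(U;B)$ [14].
2. When $W$ is nonempty, the variational distance between $P_{WE^m}$ and $P_WP_E^{\otimes m}$, because the rate of $Q$ exceeds $I(U;E)$ (soft covering [15]).
3. The variational distance between $P_{KWQE^m}$ and $P_K^{\rm unif}P_{WQE^m}$. Averaging over the codebook turns this into the distance of $K$ from being uniform and independent of an i.i.d. pair $(U^m,E^m)$. The key rate is zero or below $H(Y_1|U,E)$, so privacy amplification applies [16].
4. The probability that the type $\widehat P$ of the sent codeword has $\Delta_r(\widehat P)>\Delta_r(P)+\eta$ for some $r$, by Hoeffding's inequality.

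Fix codebooks and binnings that make these quantities at most $\epsilon_n$ in every stage, with $\epsilon_n$ exponentially small.

*Use of the keys:* Both legitimate parties know $K_j$ exactly after stage $j$. Fill each $W_j$ with new bits of $M_2$. Fill $Q_j$ with further bits of $M_2$, added modulo 2 to unused bits of $K_1,\dots,K_{j-1}$, until $Q_j$ is full or the key runs out. Fill the rest of $Q_j$ with bits of $M_1$.

Up to $O(\eta)+o(1)$, the padded rate $\beta_j$ accumulated in $j$ stages obeys $\beta_0=0$ and
$$\beta_j=\min\Big\{\beta_{j-1}+t_j\ell(P_j),\ \sum_{j'<j}t_{j'}\kappa(P_{j'})\Big\}.$$
Unrolling the recursion gives
$$\beta_k=\min_{1\le j\le k}\Big[\sum_{j'<j}t_{j'}\kappa(P_{j'})+\sum_{j'>j}t_{j'}\ell(P_{j'})\Big].$$
Hence $M_2$ has rate $\sum_jt_jw(P_j)+\beta_k=\min_j\Gamma_j$, and $M$ has rate $\sum_jt_jc(P_j)$. The other pairs in (1)–(2) follow by assigning confidential bits to $M_1$ and replacing message bits by private randomness.

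*Analysis:* Let system $j$ be the code with $K_1,\dots,K_j$ replaced by independent uniform strings, so that system $0$ is the real code. In system $j-1$, the index $(W_j,Q_j)$ is uniform. Moreover, the outputs of stage $j$ depend on $M$ and the past only through this index.

By item 3, replacing $K_j$ changes the joint law of $M$ and the keys, indices, and eavesdropper outputs of the first $j$ stages by at most $\epsilon_n$. Later indices and eavesdropper outputs are generated from these variables in the same way in both systems. Therefore the laws of $(M,W^k,Q^k,E^n)$ in systems $0$ and $k$ are within $k\epsilon_n$.

In system $k$, the string $Q^k$ is uniform and independent of $M_2$. By item 2, the law of $(M_2,E^n)$ there is within $k\epsilon_n$ of a product law. In the real code it is thus within $2k\epsilon_n$ of that law. Continuity of entropy gives
$$I(M_2;E^n)=O\big(n\epsilon_n+\epsilon_n\ln(1/\epsilon_n)\big)\to0.$$

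Each real index is within $k\epsilon_n$ of uniform, so each event in items 1 and 4 has probability at most $(k+1)\epsilon_n$. Correct indices determine $M$ at the receiver. The per-letter estimators meet (3) up to $\eta+o(1)$. Letting $\eta\to0$ completes this part.

**Converse Proof.** Take a code as in Definition 3. Set $t_j=(N_j-N_{j-1})/n$, and let $P_j$ be the average law of $U_i$ over stage $j$, chosen arbitrarily if the stage is empty. Below, $\epsilon\to0$ as $\delta\to0$.

*Bound on $R_1+R_2$:* By Fano's inequality, memorylessness, and concavity,
$$n(R_1+R_2-\epsilon)\le I(M;B^n)\le\sum_iI(U_i;B_i)\le n\sum_jt_jc(P_j).$$

*Bounds on $R_2$:* We adapt the recursion used in key agreement converses [9], [17] by cutting off the feedback. Fix $j$. Let $Z_i'=Z_i$ for $i\le N_{j-1}$, and let $Z_i'$ be constant otherwise. Let $T_i$ consist of $M$, the private randomness, and $Z_1',\dots,Z_i'$. Put $\Phi_i=I(T_i;B^i|E^i)$, so that $\Phi_0=0$. For $i\le N_j$,
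$$\begin{aligned}
\Phi_i&=I(T_i;B^{i-1}|E^i)+I(T_i;B_i|B^{i-1},E^i)\\
&\le I(T_{i-1},Z_i',E_i;B^{i-1}|E^{i-1})+H(B_i|E_i)-H(B_i|T_i,B^{i-1},E^i)\\
&\overset{(a)}=\Phi_{i-1}+I(U_i,Z_i';B_i|E_i),
\end{aligned}$$
where $(a)$ holds because $U_i$ is a function of $T_{i-1}$ and the channel is memoryless. The last term equals $h(P_{U_i})$ before stage $j$ and $w(P_{U_i})$ within stage $j$. Hence
$$\begin{aligned}
n(R_2-\epsilon)&\overset{(b)}\le I(M_2;B^{N_j})+\sum_{i>N_j}I(M_2;B_i|B^{i-1})\\
&\le I(M_2;E^{N_j})+\Phi_{N_j}+\sum_{i>N_j}I(U_i;B_i)\ \overset{(c)}\le\ \delta+n\Gamma_j,
\end{aligned}$$
where $(b)$ is Fano's inequality and $(c)$ uses secrecy, the recursion, and concavity.

*Bounds on $D_r$:* Later inputs depend on the $i$th channel use only through $Z_i$. The posterior of $S_{r,i}$ given $(U^n,Z^n)$ therefore depends only on $(U_i,Z_i)$, which gives (3) up to $\delta$.

The parameters $(t_j,P_j)_j$ range over a compact set, so we may let $\delta\to0$. ∎

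Consecutive bounds in (2) differ by
$$\Gamma_{j+1}-\Gamma_j=t_j\kappa(P_j)-t_{j+1}\ell(P_{j+1}).\tag{4}$$
Suppose that one distribution with $\ell,\kappa>0$ is used throughout, with $t_j\propto(\kappa/\ell)^j$. Then every $\Gamma_j$ equals $c-t_1\ell=h-t_k\kappa$. If $\kappa<\ell$, then $t_k$ is exponentially small. If $\kappa\ge\ell$, then $t_1\le1/k$, so $\Gamma_j\ge c-R_1$ once $kR_1\ge\ell$. If instead $\ell\kappa=0$, one stage suffices.

Consequently, for $R_1>0$ the unrestricted confidential rate $\min\{c-R_1,h\}$ of [3] is approached at least exponentially fast. Slower convergence can occur only when $R_1=0$.

## IV. Convergence in the Number of Stages under Full Secrecy

Set $R_1=0$. Fix $D=(D_1,D_2)$ that is *strictly feasible*, meaning that $\Delta(P)<D$ componentwise for some $P$. Let $C_k$ be the largest $R_2$ achievable in $k$ stages. With unrestricted feedback the largest rate is [3, Theorems 3 and 4]
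$$C_\infty=\max_{P:\,\Delta(P)\le D}\min\{c(P),h(P)\}.\tag{5}$$
The sequence $C_k$ is nondecreasing and at most $C_\infty$. Define
$$g_k=C_\infty-C_k,\qquad k^*(R)=\min\{k:C_k>R\}\quad\text{for }R<C_\infty.$$

For $x\in[0,1]$ and $\mu\in\mathbb R_+^2$, let
$$L_{x,\mu}=xc+(1-x)h-\mu\cdot(\Delta-D),\qquad G_\mu(x)=\max_PL_{x,\mu}(P).$$
The function $G$ is jointly convex and continuous. By strict feasibility, it tends to infinity with $\|\mu\|$, uniformly in $x$. The minimax theorem [18] gives $\min G=C_\infty$, so
$$\Omega=\{(x,\mu):G_\mu(x)=C_\infty\}$$
is nonempty, convex, and compact.

Let $P^*$ attain (5), and write $\ell^*=\ell(P^*)$ and $\kappa^*=\kappa(P^*)$. Since $L_{x,\mu}(P^*)\ge C_\infty$ for all $(x,\mu)$, the distribution $P^*$ maximizes $L_{x,\mu}$ whenever $(x,\mu)\in\Omega$.

**Definition 4.** We use the following conditions.

- **(A1)** *Uniqueness:* For each $(x,\mu)\in\Omega$, the only maximizer of $L_{x,\mu}$ is $P^*$.
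- **(A2)** *Support:* Every value of $B$ that some input can produce has positive probability under $P^*$.
- **(A3)** *Nondegeneracy:* $\Omega$ is a single point $(\lambda,\mu^*)$ with $0<\lambda<1$. The derivative of $L_{\lambda,\mu^*}$ at $P^*$ toward each input outside the support of $P^*$ is negative. ◊

For example, (A1) holds if $c$ and $w$ are strictly concave, and (A2) holds if $P^*$ has full support.

**Theorem 2.** *Let the channel be degraded and $D$ strictly feasible. Suppose that $C_1<C_\infty$ and (A1) holds. Then $\ell^*,\kappa^*>0$, and $C_k<C_\infty$ for every $k$. As $R\uparrow C_\infty$,*
$$k^*(R)\sim\Lambda J(R),\qquad J(R):=\sup_{\mu\in\mathbb R_+^2}\int_0^1\frac{dx}{G_\mu(x)-R},\tag{6}$$
*where $\Lambda=(\ell^*-\kappa^*)/\ln(\ell^*/\kappa^*)$ is the logarithmic mean, equal to $\kappa^*$ when $\ell^*=\kappa^*$.*

The number of stages is thus governed by how flat $G$ is at its minimum.

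*Proof.* We have $C_\infty=w(P^*)+\min\{\ell^*,\kappa^*\}$ and $C_1\ge w(P^*)$, so $\ell^*,\kappa^*>0$. We will express $C_k$ through partitions of $[0,1]$ into $k$ cells. We then show that a cell accounts for about $1/\Lambda$ of the integral.

*Dual form of $C_k$:* For $0\le a\le b\le1$, set
$$f_{a,b,\mu}=w+a\ell+(1-b)\kappa-\mu\cdot(\Delta-D),\qquad F_\mu(a,b)=\max_Pf_{a,b,\mu}(P).$$
For every $x\in[a,b]$,
$$f_{a,b,\mu}=L_{x,\mu}-(x-a)\ell-(b-x)\kappa.\tag{7}$$

When $R_1=0$, the bound $\Gamma_1$ implies (1). Give $\Gamma_j$ the weight $a_j-a_{j-1}$, where $0=a_0\le\dots\le a_k=1$. Then
$$\sum_j(a_j-a_{j-1})\Gamma_j-\mu\cdot\sum_jt_j(\Delta(P_j)-D)=\sum_jt_jf_{a_{j-1},a_j,\mu}(P_j).\tag{8}$$
By Theorem 1, $C_k$ is the maximum over $(t_j,P_j)_j$ of the infimum of (8) over $(a_j)_j$ and $\mu$. Expression (8) is affine in $((a_j)_j,\mu)$. It is concave and continuous in the measures $(t_jP_j)_j$, which range over a compact convex set. The minimax theorem therefore gives
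$$C_k=\min_{\mu\in\mathbb R_+^2}\ \min_{0=a_0\le\dots\le a_k=1}\ \max_jF_\mu(a_{j-1},a_j).\tag{9}$$
The minimum is attained by strict feasibility.

*Localization:* Fix $\epsilon\in(0,1)$. There is $\eta>0$ such that
$$G_\mu(x)\le C_\infty+\eta\ \text{ and }\ L_{x,\mu}(P)\ge C_\infty-\eta\quad\Longrightarrow\quad\frac{\ell(P)}{\ell^*},\frac{\kappa(P)}{\kappa^*}\in[1-\epsilon,1+\epsilon].\tag{10}$$
Otherwise, a limit of counterexamples as $\eta\to0$ would give a point of $\Omega$ with a maximizer other than $P^*$.

Let $I_\mu=\{x:G_\mu(x)\le C_\infty+\eta\}$, which is a possibly empty interval. We also use the identity
$$\int_a^b\frac{dx}{(x-a)\ell^*+(b-x)\kappa^*}=\frac1\Lambda\qquad(a<b).\tag{11}$$

*Upper bound on $k^*(R)$:* Suppose that $C_k\le R$, and take $\mu$ and a partition attaining (9). Each cell $[a,b]$ has positive length, since $F_\mu(a,a)=G_\mu(a)>R$. For $x\in[a,b]$ and a maximizer $P$ of $L_{x,\mu}$, equation (7) gives
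$$G_\mu(x)-R\le(x-a)\ell(P)+(b-x)\kappa(P).$$
If $[a,b]\subseteq I_\mu$, then (10) and (11) show that the cell contributes at least $1/((1+\epsilon)\Lambda)$ to the integral in (6). Otherwise, taking $x\notin I_\mu$ gives $b-a\ge\eta/\bar m$, where $\bar m=\max_P\max\{\ell(P),\kappa(P)\}$. Counting both kinds of cells yields
$$k^*(R)\le(1+\epsilon)\Lambda J(R)+\bar m/\eta+1.\tag{12}$$

*Lower bound on $k^*(R)$:* Let $R\ge C_\infty-\eta$, fix $\mu$, and put
$$N=\Big\lfloor(1-\epsilon)\Lambda\int_{I_\mu}\frac{dx}{G_\mu(x)-R}\Big\rfloor.$$
If $N\ge1$, split $I_\mu$ into $N$ intervals of equal integral, and extend the outer ones to $0$ and $1$. Every resulting cell meets $I_\mu$ and has integral at least $1/((1-\epsilon)\Lambda)$.

Suppose that $f_{a,b,\mu}(P)>R$ for some cell $[a,b]$ and some $P$. By (7), for all $x\in[a,b]$,
$$G_\mu(x)-R\ge L_{x,\mu}(P)-R>(x-a)\ell(P)+(b-x)\kappa(P)\ge0.$$
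Taking $x\in I_\mu$ shows that (10) applies to $P$. By (11), the integral over the cell is then less than $1/((1-\epsilon)\Lambda)$, a contradiction. Hence $C_N\le R$ by (9), and $k^*(R)\ge N+1$. The latter also holds when $N=0$.

The integrand is at most $1/\eta$ outside $I_\mu$, so
$$k^*(R)\ge(1-\epsilon)\Lambda\,\big(J(R)-1/\eta\big).\tag{13}$$

Finally, $G_\mu(x)\le C_\infty+\bar m|x-\lambda|$ for any $(\lambda,\mu)\in\Omega$, so $J(R)\to\infty$. Now (12) and (13) give (6). Since $k^*(R)\to\infty$, no $C_k$ equals $C_\infty$. ∎

We next evaluate (6). Let $\theta$ be the supremum over $\mu$ of the length of the interval $\{x:(x,\mu)\in\Omega\}$.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold as $k\to\infty$.*

1. *If $\ell^*\ne\kappa^*$, then $g_k^{1/k}\to\min\{\ell^*/\kappa^*,\kappa^*/\ell^*\}$.*
2. *If $\ell^*=\kappa^*$, then $kg_k\to\theta\kappa^*$.*
3. *If $\ell^*=\kappa^*$, $\theta=0$, and (A2) holds, then $g_k=\Theta(k^{-2})$. If (A3) also holds, then*
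$$k^2g_k\to\frac{2\pi^2(\kappa^*)^2}{\sigma},\qquad\sigma=\xi^{\mathsf T}\mathbf H^{-1}\xi>0.\tag{14}$$

*Here $\xi$ is the gradient of $c-h$ and $-\mathbf H$ is the Hessian of $L_{\lambda,\mu^*}$. Both are taken at $P^*$, within the set of distributions having the same support as $P^*$.*

The equality $\ell^*=\kappa^*$ says that the maximum in (5) lies where $c$ and $h$ meet. It can hold on a whole interval of channel parameters, as Section V shows.

*Proof.* Write $R=C_\infty-g$. We have $k^*(R)\le k$ if and only if $g_k<g$. It therefore suffices to find the behavior of $J$ as $g\downarrow0$ and invert (6). Below, $\gamma$ and $\gamma'$ denote positive constants that may change between lines.

*Part 1:* Suppose that $d=\ell^*-\kappa^*>0$, so that $C_\infty=h(P^*)$. The other case follows with $1-x$ in place of $x$. For every $\mu$,
$$G_\mu(x)\ge L_{x,\mu}(P^*)\ge C_\infty+xd.$$
In particular, $x=0$ throughout $\Omega$. Fix $(0,\mu)\in\Omega$, and let $P_x$ maximize $L_{x,\mu}$. By (A1), $P_x\to P^*$ as $x\to0$, so
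$$G_\mu(x)\le C_\infty+x(\ell-\kappa)(P_x)=C_\infty+x(d+o(1)).$$
Thus $J\sim d^{-1}\ln(1/g)$, and $k^*(R)\sim\ln(1/g)/\ln(\ell^*/\kappa^*)$.

*Part 2:* We have
$$gJ=\sup_\mu\int_0^1\frac{g\,dx}{G_\mu(x)-C_\infty+g}\ge\theta.$$
Take $g\to0$ along any sequence, with nearly maximizing $\mu$. These $\mu$ have a subsequence that either diverges or converges to some $\bar\mu$. In the first case the integral tends to zero. In the second, the integrand is at most $1$ and tends to zero wherever $(x,\bar\mu)\notin\Omega$. Hence $gJ\to\theta$, and $gk^*(R)\to\theta\kappa^*$.

*Part 3, lower bound on $J$:* By (A2), $c$ is smooth near $P^*$. So is $w$, because either $w=0$ or $P_{BE}=P_BP_{E|B}$ with a fixed kernel $P_{E|B}$.

Fix $(\lambda,\mu)\in\Omega$ and write $L=L_{\lambda,\mu}$. Up to an affine term, $L$ is $\lambda H(B)+(1-\lambda)H(B|E)$ in the physically degraded case and $\lambda H(B)$ in the reverse case. Along a direction $v$, with induced changes $v_B,v_E,v_{BE}$ of the output laws, these entropies have second derivatives
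$$-\sum_b\frac{v_B(b)^2}{P_B(b)},\qquad-\sum_{b,e}\frac{\big(v_{BE}(b,e)-P_{B|E}(b|e)v_E(e)\big)^2}{P_{BE}(b,e)}.$$
When either vanishes, the corresponding entropy is affine along $v$. Therefore (A1) implies, for every feasible direction $v\ne0$ at $P^*$,
$$\nabla L\cdot v=0\quad\Longrightarrow\quad v^{\mathsf T}\nabla^2L\,v<0.\tag{15}$$

We claim that $L(P)\le C_\infty-\gamma\|P-P^*\|^2$ for all $P$. If not, take a sequence along which $(C_\infty-L(P))/\|P-P^*\|^2\to0$. By (A1) it converges to $P^*$, and along a subsequence its unit directions converge to a feasible $v$. The first- and second-order Taylor terms of $L$ are both nonpositive, so both must vanish at $v$. This contradicts (15).

Also $|(c-h)(P)|\le\gamma'\|P-P^*\|$, since $c-h$ is bounded, smooth near $P^*$, and zero at $P^*$. Maximizing $L_{x,\mu}=L+(x-\lambda)(c-h)$ now gives
$$G_\mu(x)\le C_\infty+\gamma'(x-\lambda)^2.$$
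Hence $J\ge\gamma g^{-1/2}$ for small $g$.

*Part 3, upper bound on $J$:* We need a bound that is uniform in $\mu$. Let $\mathbf 1_u$ be the point mass at $u$. Define the following affine functions of $(x,\mu)$:
$$\phi_0=\mu\cdot(D-\Delta(P^*)),\qquad\phi_u=\nabla L_{x,\mu}(P^*)\cdot(\mathbf 1_u-P^*).$$
Let $\phi$ be their maximum. We have $\phi_0\ge0$ and $L_{x,\mu}(P^*)=C_\infty+\phi_0$. By concavity, $\Omega$ is therefore the polyhedron $\{\phi\le0\}$ in $[0,1]\times\mathbb R_+^2$.

The Hessian of $L_{x,\mu}$ does not depend on $\mu$. Evaluating at $P^*+s(\mathbf 1_u-P^*)$ thus gives
$$G_\mu(x)-C_\infty\ge\phi_0+s\phi_u-\gamma's^2$$
for all small $s\ge0$, uniformly in $(x,\mu)$. Take $s=0$ if $\phi=\phi_0$. If $\phi=\phi_u$, take $s$ to be a small fixed multiple of $\min\{1,\phi_u\}$. In both cases $G_\mu(x)-C_\infty\ge\gamma\min\{1,\phi^2\}$.

Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\phi\ge\gamma\,\mathrm{dist}((x,\mu),\Omega)$.

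Since $\theta=0$, the convex set $\Omega$ contains no segment parallel to the $x$-axis. Neither does its affine hull, because $\Omega$ has a relative interior point. So $\Omega$ lies in a hyperplane $x=\rho(\mu)$ with $\rho$ affine. It follows that
$$G_\mu(x)\ge C_\infty+\gamma\min\{1,(x-\rho(\mu))^2\},$$
and $J\le\gamma'g^{-1/2}$ for small $g$. This proves $g_k=\Theta(k^{-2})$.

*Part 3, the constant:* Assume (A3). By (15), $\mathbf H$ is positive definite. For $(x,\mu)$ near $(\lambda,\mu^*)$, the implicit function theorem gives a smooth family $P_{x,\mu}$ of stationary points of $L_{x,\mu}$ among distributions with the support of $P^*$. The derivatives toward the other inputs remain negative, so these points are global maximizers.

Thus $G$ is smooth near $(\lambda,\mu^*)$, with $\partial_xG=(c-h)(P_{x,\mu})$. Differentiating the stationarity condition gives $\partial_xP_{x,\mu}=\mathbf H^{-1}\xi$ at $(\lambda,\mu^*)$. At that point, therefore, $\partial_xG=0$ and $\partial_x^2G=\sigma$. If $\xi$ were zero, $P^*$ would maximize $L_{x,\mu^*}$ with value $C_\infty$ for all $x$ near $\lambda$, contrary to (A3). Hence $\sigma>0$.

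Fix $\epsilon\in(0,\sigma)$. Choose a closed box around $(\lambda,\mu^*)$ on which $|\partial_x^2G-\sigma|\le\epsilon$. Outside the box, $G-C_\infty$ is bounded away from zero, so that part contributes $O(1)$ to $J$. Inside it, let $x_\mu$ minimize $G_\mu$ over the $x$-range of the box. Then
$$G_\mu(x)\ge C_\infty+\tfrac{\sigma-\epsilon}2(x-x_\mu)^2,\qquad G_{\mu^*}(x)\le C_\infty+\tfrac{\sigma+\epsilon}2(x-\lambda)^2.$$
Since $\epsilon$ is arbitrary,
$$J\sim\int_{-\infty}^\infty\frac{dy}{g+\sigma y^2/2}=\pi\sqrt{\frac2{\sigma g}}.$$
Together with $\Lambda=\kappa^*$, this gives (14). ∎

The last integral also describes passage through a saddle-node bottleneck in dynamical systems [20]. The next result compares two schedules of stage lengths.

**Proposition 1.** *Under the assumptions of Theorem 2, the best rate with $k$ stages of equal length is at most $C_\infty-\gamma/k$, for some $\gamma>0$ independent of $k$. If also (A2), (A3), and $\Delta(P^*)<D$ hold, then the limit in (14) is attained by lengths satisfying*
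$$t_j=\frac2k\Big(\sin^2\frac{\pi j}k+o(1)\Big)\quad\text{uniformly in }j.$$

*Proof.* For the first claim, the case $k=1$ is the assumption $C_1<C_\infty$. For $k\ge2$, take $(\lambda,\mu)\in\Omega$ and $a_1=\dots=a_{k-1}=\lambda$ in (8). With $t_j=1/k$, the rate is at most
$$\tfrac1k\big[F_\mu(0,\lambda)+(k-2)C_\infty+F_\mu(\lambda,1)\big].$$
By (7), the two outer terms are $\max(L_{\lambda,\mu}-\lambda\ell)$ and $\max(L_{\lambda,\mu}-(1-\lambda)\kappa)$. Both are at most $C_\infty$. By (A1) and $\ell^*,\kappa^*>0$, at least one is strictly smaller.

For the second claim, the slack in the distortion constraints gives $\mu^*=0$. Also $0<\lambda<1$ gives $\ell^*=\kappa^*$, by the proof of Part 1. The ratio $\kappa/\ell$ at $P_{x,0}$ equals $1$ at $x=\lambda$ and has derivative $-\sigma/\kappa^*\ne0$ there. Set
$$s_j=\sin^2\frac{\pi(j+j_0)}{k+2j_0},\qquad0\le j\le k.$$
The ratios $s_j/s_{j-1}$ lie between $(1+1/j_0)^{-2}$ and $(1+1/j_0)^2$. For a large fixed $j_0$, we can therefore choose $P_j=P_{x_j,0}$, with $x_j$ near $\lambda$, such that $\kappa(P_j)/\ell(P_j)=s_j/s_{j-1}$.

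Let $t_j=s_{j-1}/(S\ell(P_j))$, where $S$ normalizes the sum to one. By (4), all $\Gamma_j$ are equal. Since $s_0=s_k$, their common value is
$$\lambda\Gamma_1+(1-\lambda)\Gamma_k=\sum_jt_jL_{\lambda,0}(P_j)-s_0/S.$$

Uniformly for $j/k$ in compact subsets of $(0,1)$, we have $P_j\to P^*$. Moreover, $\ell(P_j)$ is bounded away from zero for all $j$. Hence $S\sim k/(2\kappa^*)$, the lengths have the stated form, and $s_0/S=O(k^{-3})$. The average distortion tends to $\Delta(P^*)<D$.

As $x\to\lambda$,
$$C_\infty-L_{\lambda,0}(P_{x,0})=C_\infty-G_0(x)+(x-\lambda)G_0'(x)\sim\frac{G_0'(x)^2}{2\sigma},$$
and $G_0'(x_j)=\ell(P_j)(1-s_j/s_{j-1})$. Therefore, on the same compact subsets,
$$t_j\big(C_\infty-L_{\lambda,0}(P_j)\big)=\frac{(\kappa^*)^2+o(1)}{\sigma k}\cdot\frac{(s_j-s_{j-1})^2}{s_{j-1}}=\frac{4\pi^2(\kappa^*)^2}{\sigma k^3}\Big(\cos^2\frac{\pi j}k+o(1)\Big).$$
These terms are $O(k^{-3})$ uniformly in all $j$, since $(s_j-s_{j-1})^2/s_{j-1}=O(k^{-2})$. Summing over $j$ gives the constant in (14). ∎

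The schedule produces surplus key in the first half, which lets the stages grow. In the second half it produces less key than it spends, and the stages shrink. The first stage, which has no key, and the last, whose key is wasted, each occupy only an $O(k^{-3})$ fraction of the block.

## V. Examples

### A. Multiplicative Bernoulli states

We take an instance of the binary example in [2], which is physically degraded. There is a single action, and $Y_r=S_rX$ for $r=1,2$. The state $S_1$ is Bernoulli$(q)$, and $S_2$ is $S_1$ times an independent fair bit. Write $p=\Pr[X=1]$ and $p_0=q/(2-q)$, and let $H_b$ be the binary entropy. Then
$$c=qH_b(p),\qquad w=\ell=\frac q2H_b(p),\qquad\kappa=\frac q2\,\frac{H_b(p_0)}{p_0}\,p.$$
Under Hamming distortion, $\Delta_1$ and $\Delta_2$ are proportional to $1-p$. Strictly feasible targets thus amount to a constraint $p\ge p_D$ with $p_D<1$. Condition (A1) holds by strict concavity.

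We have $\ell=\kappa$ at $p=p_0$. Put $y=H_b(p_0)/\ln\frac1{1-p_0}$. The function $L_{x,0}$ is stationary at $p_0$ exactly when $x=2y-1$. As $p_0$ increases from $1/2$ to $1$, the value $y$ decreases from $1$ to $0$. Hence $0<2y-1<1$ for $2/3<q<\bar q$, where $\bar q\approx0.826$ corresponds to $y=1/2$. Fix $q$ in this interval.

*Loose sensing targets, $p_D<p_0$:* Here $P^*$ is Bernoulli$(p_0)$ and $\Omega=\{(2y-1,0)\}$, so (A2) and (A3) hold. In the coordinate $p$,
$$\xi=\frac{q\ln(1-p_0)}{2p_0},\qquad\mathbf H=\frac{qy}{p_0(1-p_0)}.$$
Substituting in (14) gives
$$C_\infty-C_k\sim\frac{\pi^2q^2y^3}{(1-q)\,k^2}.$$
For $q=4/5$, we get $C_\infty\approx0.509$ nats and $k^2g_k\to6.14$, to two decimals.

*Tight sensing targets, $p_D>p_0$:* Now $P^*$ is Bernoulli$(p_D)$ and $\kappa^*>\ell^*$. Part 1 of Theorem 3 gives
$$g_k^{1/k}\to\frac{p_0H_b(p_D)}{p_DH_b(p_0)}<1.$$
On the same channel, a stricter sensing requirement therefore changes the convergence from polynomial to exponential.

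### B. A binary symmetric cascade

Let the states be constant. Let $X\to Y_1\to Y_2$ be a cascade of binary symmetric channels with crossover probabilities $\alpha_1,\alpha_2\in(0,1/2)$ satisfying $H_b(\alpha_1)+H_b(\alpha_2)=\ln2$.

The key rate $\kappa$ is positive and does not depend on $P$. The uniform input maximizes both $c$ and $h$, and it has $\ell=\kappa$. Thus $\theta=1$ and $F_0(a,b)=C_\infty-(b-a)\kappa$. Equal cells in (9) and equal stages in (2) give $g_k=\kappa/k$ exactly.

## VI. Conclusion

For degraded channels, Theorem 1 gives every region between the low-latency model of [6] and the unrestricted feedback model of [3]. Under full secrecy and the stated regularity conditions, Theorems 2 and 3 determine how many stages a given rate requires as it approaches the feedback capacity. Proposition 1 shows that equal blocks lose order $1/k$ even when the optimal loss is much smaller.

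We have not treated non-degraded channels, for which the converse of Theorem 1 still gives an outer bound. Stage boundaries chosen from the observed echoes also remain open, as does the regime in which $k$ grows with a finite blocklength.
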